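# The Price of Not Knowing the Network in Accelerated Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents that minimize an average of smooth convex functions, plus a common nondifferentiable term, over a time-varying network. The optimal methods for this problem are tuned to a bound on the mixing time of the network. We show that this tuning cannot be removed without exponential instability. Among first-order methods whose sensitivity to the data is subexponential on networks with mixing time at most $B$, the optimal number of communication steps on networks with mixing time $\tau\le B$ is $\Theta(\min\{\tau\kappa,B\sqrt\kappa\}\log(1/\varepsilon))$, where $\kappa$ is the condition number. The lower bound covers every linear-span method, however adaptive, and uses only symmetric pairwise exchanges. Without strong convexity, $1/t$ is the best rate, up to logarithms, that is compatible with polynomial sensitivity on all networks. For methods with fixed coefficients, mere convergence on all networks rules out the rate $1/t^2$, even on the complete graph. We also determine the fixed networks on which the single-step accelerated method converges for all quadratics.

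## I. Introduction

Many estimation and learning tasks over networks take the form

$$\min_{x\in\mathbb R^d} f(x)=\frac1m\sum_{i=1}^m g_i(x)+h(x),\tag{1}$$

where the smooth function $g_i$ is private to agent $i$ and $h$ is a common regularizer. Chen and Ozdaglar [1] solved (1) over time-varying networks at rate $1/t$, where $t$ counts communication steps. Their method uses no information about the network. They observed that a bound on the speed of consensus allows a rate close to $1/t^2$, but that such a bound may be unavailable. They asked for lower bounds in their framework, and for conditions under which acceleration works with one consensus step per iteration.

The case of a known bound is now well understood. If disagreement is halved every $B$ steps, smooth problems can be solved at rate $B^2/t^2$, or $\exp(-ct/(B\sqrt\kappa))$ under strong convexity. See [2]–[5] for methods and lower bounds, and [6] for composite problems. These guarantees are governed by the assumed bound $B$, even if the actual network mixes much faster. On *fixed undirected* graphs, some methods converge without network-dependent tuning [7], [8], [9], and the dependence $\sqrt\kappa$ is attainable by methods of this kind [8]. One might therefore expect symmetric weights, or adaptation, to remove the need for $B$.

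In this paper we show that neither does so in a stable way. Let $E_\tau(t)$ be the worst-case error of a method on networks with mixing time at most $\tau$. Let $\Lambda_B(t)$ be the Lipschitz constant of its output with respect to the linear term of a quadratic problem, on networks with mixing time at most $B$. For $B\ge\tau$ and $\tau$ above an absolute constant, we prove

$$E_\tau(t)\ \ge\ \frac{c\,\kappa^{-3}}{(1+\Lambda_B(t))^2}\exp\Big(-Ct\Big[\frac1{\tau\kappa}+\frac1{B\sqrt\kappa}\Big]\Big),$$

together with an analogue for convex problems. Two proximal-gradient methods match the two terms in the exponent. A stable method must thus either give up acceleration or accelerate at the pace of the slowest network it tolerates.

The lower bounds of [3], [4] rest on the time information needs to cross the network, and cannot give more than $\tau\sqrt\kappa$ here. Our argument has two new features. First, we hide a complex parameter in the order of a sequence of matchings, and continue the output analytically from slow networks to a fast one. Second, we construct a single problem on which agents cannot tell these networks apart. This reduces an adaptive method to one with fixed coefficients.

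Our paper is also related to work on the robustness of first-order methods. Reference [11] destabilizes a particular network-independent method by switching the graph. Its general bound against acceleration concerns time-invariant methods and sector-bounded gradients, and already holds for one agent. Reference [12] studies rate limits by frequency-domain interpolation, and [10] studies slowly varying networks. The instability of centralized acceleration in [13] requires nonquadratic functions, whereas ours occurs on quadratics.

Our approach was suggested by quantum search, whose speedup disappears without inverses [14] or with a faulty oracle [15]. We borrow the swap identity used in [16], the estimation of polynomials along analytic discs [17], and indistinguishability of tree-like views [18].

Section II collects preliminary results. Section III gives the model and the lower bounds, and Section IV gives matching methods. Section V treats the single-step method, and Section VI concludes.

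**Notations and Definitions:**

- Subscripts denote agents and parenthesized superscripts denote time. A prime denotes transposition and $\dagger$ the conjugate transpose. We identify $\mathbb C^k$ with $\mathbb R^{2k}$.
- We write $J=\frac1m\mathbf 1\mathbf 1'$ and $\operatorname{prox}_h^\alpha\{x\}=\arg\min_z\{h(z)+\|z-x\|^2/(2\alpha)\}$. The convex conjugate of $g$ is $g^*$.
- The unit circle is $\mathbb T$. A Laurent polynomial of degree at most $N$ is a sum $\sum_{|j|\le N}p_j\zeta^j$.
- The letters $c,C$ denote positive absolute constants, which may change from line to line.

## II. Preliminaries

### A. Polynomials on the Circle

**Proposition 1.** *(Sampling)* Let $Z$ consist of $4N$ equally spaced points of $\mathbb T$, and let $\xi\in\mathbb T$. There is a probability measure $\nu$ on $Z$ such that $|p(\xi)|\le3\int|p|\,d\nu$ for every Laurent polynomial $p$ of degree at most $N$.

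*Proof.* The Fejér kernel $F_N(\zeta)=\sum_{|j|<N}(1-|j|/N)\zeta^j$ is nonnegative on $\mathbb T$. The coefficients of $2F_{2N}-F_N$ equal $1$ for $|j|\le N$, and averaging over $Z$ integrates degrees below $4N$ exactly. Hence $p(\xi)$ is the average over $Z$ of $p(\zeta)(2F_{2N}-F_N)(\xi/\zeta)$. Take $\nu$ proportional to $(2F_{2N}+F_N)(\xi/\zeta)$, whose average is $3$. ∎

**Proposition 2.** *(Leja's polynomial lemma [19])* Suppose a family of Laurent polynomials is bounded at each point of $\mathbb T$. For every $\epsilon>0$ there is a $K$ such that all its members satisfy $\max_{\mathbb T}|p|\le Ke^{\epsilon\deg p}$.

### B. Random Matchings

We identify a perfect matching with its permutation matrix. Put $k_0=510$.

**Proposition 3.** *(Mixing by pairwise averaging)* Let $M_1,\dots,M_{k_0}$ be independent uniform perfect matchings of $m$ agents, and let $A_s=(I+M_s)/2$. Then $\|A_{k_0}\cdots A_1-J\|\le1/2$ with probability tending to $1$ as $m\to\infty$.

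*Proof.* By Friedman's theorem for the matching model [20], the second largest eigenvalue of $M_1+M_2+M_3$ is at most $2.9$ with probability tending to $1$. On this event, every unit vector $x_0\perp\mathbf 1$ satisfies $\sum_{s\le3}\|(I-A_s)x_0\|^2\ge1/20$.

Put $x_s=A_sx_{s-1}$. Since the $A_s$ are orthogonal projections,

$$\|(I-A_s)x_0\|^2\le\|x_0-x_s\|^2\le s\sum_{l\le3}\|x_{l-1}-x_l\|^2=s(1-\|x_3\|^2).$$

Thus $\|x_3\|^2\le119/120$. Apply this to each of the 170 triples and use $(119/120)^{170}<1/4$. ∎

## III. Model and Lower Bound

Fix $L,R>0$ and $0\le\mu<L$. When $\mu>0$, let $\kappa=L/\mu$.

**Assumption 1.** *(Objective functions)*

(a) Each $\nabla g_i$ is $L$-Lipschitz, and $g_i-\frac\mu2\|\cdot\|^2$ is convex.

(b) The function $h$ is closed, proper and convex.

(c) There is a minimizer $x^*$ of $f$ with $\|x^*\|\le R$ and $\frac1m\sum_i\|\nabla g_i(x^*)\|^2\le L^2R^2$.

As in [3]–[5], and unlike [1], gradients need not be bounded. We call a problem *quadratic* if all $g_i$ are quadratic and $h=0$.

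**Assumption 2.** *(Network)* The weight matrices $A(t)=[a_{ij}(t)]$ are doubly stochastic. Their diagonal entries and nonzero entries have a positive lower bound. For some integer $B$,

$$\|A(s+B)\cdots A(s+1)-J\|\le\tfrac12\qquad\text{for all }s\ge0.$$

The least such $B$ is the *mixing time*. The networks of [1] satisfy this assumption, and all our counterexample networks are symmetric and belong to their class.

A *method* is defined as follows. Each agent knows its identity, its objective, $m,d,L,\mu,R$, and any design parameters. In step $t$, agent $i$ learns its weights and everything known to each $j$ with $a_{ij}(t)>0$. It then outputs a vector $x_i^{(t)}$, which may be an arbitrary function of its knowledge.

The only restriction is the usual span condition [3], [4], namely $x_i^{(t)}\in\mathcal S_i^{(t)}$. Here $\mathcal S_i^{(t)}$ is the smallest linear subspace that

- is mapped into itself by $\nabla g_i$, by all proximal operators of $g_i$ and $h$, and by $\nabla g_i^*$ if $\mu>0$; and
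- for $t\ge1$, contains $\mathcal S_j^{(t-1)}$ whenever $a_{ij}(t)>0$.

Line searches, restarts, leader election and estimation of the network are all allowed. Memory, message length and local computation are unlimited.

We measure a method by two quantities:

$$E_\tau(t)=\sup\frac{\frac1m\sum_if(x_i^{(t)})-f(x^*)}{LR^2},\qquad \Lambda_B(t)=\sup\frac{L\big(\frac1m\sum_i\|x_i^{(t)}-\tilde x_i^{(t)}\|^2\big)^{1/2}}{\|\delta\|}.$$

The *error* $E_\tau$ is a supremum over all $m,d$, all problems satisfying Assumption 1, and all networks with mixing time at most $\tau$.

The *sensitivity* $\Lambda_B$ is a supremum over all $m,d$, all networks with mixing time at most $B$, and all pairs of quadratic problems satisfying Assumption 1 with $\tilde g_i=g_i+\langle\delta,\cdot\rangle$ and $\delta\ne0$. We allow $B=\infty$. For comparison, the exact minimizer has sensitivity at most $\kappa$.

### A. A Family of Quadratic Problems

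Fix $n\ge3$ and let $\omega=e^{2\pi\mathrm i/n}$. For complex $\zeta\neq0$ and $z$, define

$$u=\tfrac1{\sqrt2}\begin{pmatrix}\zeta\\1\end{pmatrix},\quad u^\sharp=\tfrac1{\sqrt2}(\zeta^{-1},\,1),\quad \Pi=uu^\sharp,\quad \Gamma(z)=I-(1-z)(I-\Pi),$$

$$H=\frac12\begin{pmatrix}L+\mu&\mu-L\\ \mu-L&L+\mu\end{pmatrix},\qquad \lambda=u^\sharp Hu=\frac{L+\mu}2-\frac{L-\mu}4(\zeta+\zeta^{-1}).$$

Then $u^\sharp u=1$ and $\Gamma(z_1)\Gamma(z_2)=\Gamma(z_1z_2)$. The eigenvalues of $H$ are $\mu$ and $L$, and $\lambda$ vanishes at

$$\zeta_0=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}.$$

On $\mathbb C^2\otimes\mathbb C^2$, let $S$ be the swap $x\otimes y\mapsto y\otimes x$. For $a\in\mathbb Z_n$, put

$$G_a=I\otimes\Gamma(\omega^a),\qquad S_a=G_a^{-1}SG_a,\qquad \hat J=\Pi\otimes\Pi+(I-\Pi)\otimes(I-\Pi).$$

Let $w=u\otimes u$ and $w^\sharp=u^\sharp\otimes u^\sharp$.

Suppose now that $\zeta\in\mathbb T$, so that $u^\sharp=u^\dagger$, and let $u^\perp$ be a unit vector orthogonal to $u$. The unitary involution $S_a$ fixes $w$ and $u^\perp\otimes u^\perp$, and maps $u\otimes u^\perp$ to $\omega^au^\perp\otimes u$. Hence the $S_a$ are the reflections of a dihedral group $\mathcal G$ of order $2n$, whose elements average to $\hat J$. In this basis the matrices do not depend on $\zeta$, so we regard $\mathcal G$ as one group for all $\zeta$. Its elements are called *types*.

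The objective of type $U$ is

$$q_U^\zeta(x)=\tfrac12x^\dagger H_Ux-\lambda\operatorname{Re}(w^\dagger x),\qquad H_U=U(H\otimes I)U^{-1}.$$

The average Hessian maps $w$ to $\hat J(H\otimes I)w=\lambda w$. Thus $w$ minimizes the average $\bar q$ of these functions, and

$$\bar q(x)-\bar q(w)\ge\tfrac\lambda2|1-w^\dagger x|^2,\qquad\|\nabla q^\zeta_U(w)\|\le L.\tag{2}$$

A *$t$-step expression* is a finite sum

$$P(W)=\sum D_tW_t^{e_t}D_{t-1}\cdots D_1W_1^{e_1}D_0$$

in matrix variables $W=(W_1,\dots,W_t)$. In each term, $e_s\in\{0,1\}$ and $D_s=p_s(H)\otimes I$ for a real polynomial $p_s$ independent of $\zeta$. Define

$$r(\zeta;W)=1-\lambda\,w^\sharp P(W)w,\qquad\psi(\zeta)=r(\zeta;\hat J,\dots,\hat J)=\sum_j\psi_j\zeta^j.$$

When each $W_s$ is $\hat J$ or some $S_a$, the *residual* $r$ is a Laurent polynomial of degree at most $2t+3$. Also, $\psi(\zeta_0)=1$.

The next proposition is the main step. It shows that a bound on the residuals along sequences of reflections limits the effective degree of $\psi$.

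**Proposition 4.** *(Decay of coefficients)* Let $\mathcal T\subseteq\{1,\dots,t\}$. Suppose that $|r(\zeta;W)|\le M$ on $\mathbb T$ whenever $W_s=\hat J$ for $s\in\mathcal T$ and $W_s\in\{S_a:a\in\mathbb Z_n\}$ for $s\notin\mathcal T$. If $V\ge3+2|\mathcal T|+3t/n^2$, then

$$|\psi_j|\le M\exp\big(-\eta(|j|-V)+t\eta^2/2\big)\qquad\text{for all }j\text{ and all }\eta>0.\tag{3}$$

*Proof.* We first introduce a complex parameter. Let $K_s=\hat J$ for $s\in\mathcal T$ and $K_s=S$ otherwise. Choose any $a_1,\dots,a_t\in\mathbb Z_n$, and put $a_0=0$. Since $\hat J$ commutes with $G_a$, the matrices $W_s=G_{a_s}^{-1}K_sG_{a_s}$ are admissible.

Each $G_a$ commutes with the $D_s$ and satisfies $w^\sharp G_a=w^\sharp$. Therefore $r(\zeta;W)$ equals

$$1-\lambda\sum w^\sharp\,\big[D_tK_t^{e_t}(I\otimes\Gamma(z_t))\big]\cdots\big[D_1K_1^{e_1}(I\otimes\Gamma(z_1))\big]\,D_0w,\tag{4}$$

where $z_s=\omega^{a_s-a_{s-1}}$. The $z_s$ range independently over the $n$-th roots of unity, and (4) is affine in each of them. So the bound $M$ persists when each $z_s$ lies in the convex hull of these roots. That hull contains the disc of radius $\rho=\cos(\pi/n)$. Writing $F(\zeta,z)$ for (4) with all $z_s=z$, we obtain

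$$|F(\zeta,z)|\le M\qquad\text{for }|\zeta|=1,\ |z|\le\rho.\tag{5}$$

Next we identify $F(\zeta,0)$. Let $\iota=I\otimes u$ and $\iota^\sharp=I\otimes u^\sharp$. For all $\zeta\ne0$,

$$I\otimes\Gamma(0)=\iota\iota^\sharp,\qquad\iota^\sharp\iota=I,\qquad\iota^\sharp S\iota=\Pi,\qquad\hat J\iota=\iota\Pi.$$

Since $w=\iota u$ and $w^\sharp=u^\sharp\iota^\sharp$, these identities give

$$F(\zeta,0)=1-\lambda\sum u^\sharp p_t(H)\Pi^{e_t}\cdots\Pi^{e_1}p_0(H)u=\psi(\zeta).$$

Let $X$ exchange the two coordinates of $\mathbb C^2$. Replacing $\zeta$ by $1/\zeta$ changes $u$ to $\zeta^{-1}Xu$ and $u^\sharp$ to $\zeta u^\sharp X$. As $X$ commutes with $H$, it follows that $\psi_j=\psi_{-j}$.

Finally we leave the circle. Fix $\xi$ with $|\xi|=e^{-\eta}$. Write $\phi_y(\zeta)=(\zeta-y)/(1-\bar y\zeta)$, and define

$$z(\zeta)=-\rho\,\frac{\phi_\xi(\zeta)}{\phi_{-\rho\xi}(\zeta)}.$$

Then $|z|=\rho$ on $\mathbb T$, $z(\xi)=0$, and $z(0)=1$. The last equality cancels the simple pole of $\Pi$ at the origin in $\Gamma(z(\zeta))$.

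Hence $F(\zeta,z(\zeta))$ has at most two poles in the closed unit disc. The pole at $-\rho\xi$ has order at most $t$. The pole at $0$ comes only from $\lambda$, $w^\sharp$ and the factors $\hat J$, so it has order at most $k=3+2|\mathcal T|$.

Apply the maximum principle and (5) to $\zeta^k\phi_{-\rho\xi}(\zeta)^tF(\zeta,z(\zeta))$. At $\zeta=\xi$ this gives

$$|\psi(\xi)|\le Me^{k\eta}\Big(\frac{e^\eta+\rho e^{-\eta}}{1+\rho}\Big)^t.$$

The fraction is the moment generating function of a $\pm1$ random variable with mean $\frac{1-\rho}{1+\rho}=\tan^2\frac\pi{2n}\le3/n^2$. By Hoeffding's lemma, $|\psi(\xi)|\le Me^{\eta V+t\eta^2/2}$. Cauchy's estimate on $|\xi|=e^{-\eta}$ proves (3) for $j\le0$, and symmetry proves the rest. ∎

We now convert decay into an error bound. Let $Z_t$ be the set of $4(2t+3)$-th roots of unity. Call a probability measure on $\mathbb T$ *admissible* if its support is finite and contains $Z_t$. For such a measure put

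$$Q_\nu(\psi)=\frac1L\int\lambda|\psi|^2\,d\nu.$$

**Lemma 1.** *(Decay limits accuracy)* Given $M,t\ge1$ and $V\ge0$, there is an admissible $\nu$ with the following property. Every Laurent polynomial $\psi$ of degree at most $2t+3$ that satisfies (3) and $\psi(\zeta_0)=1$ obeys

(a) $Q_\nu(\psi)\ge M^{-2}\kappa^{-3}\exp\big(-C[V/\sqrt\kappa+t/\kappa]\big)$, if $\mu>0$ and $\kappa\ge4$;

(b) $Q_\nu(\psi)\ge c/\big(V^2+t\ln(2Mt)\big)$, if $\mu=0$.

*Proof.* (a) Let $\nu$ be uniform on $Z_t$. Parseval's identity and $\lambda\ge\mu$ give $|\psi_j|\le(\kappa Q_\nu)^{1/2}$. Write $\zeta_0=e^{-\eta_0}$. Then $\eta_0\le3/\sqrt\kappa$ and $\sum_{j\in\mathbb Z}e^{-\eta_0|j|}=\sqrt\kappa$. Taking the geometric mean of the Parseval bound and (3) with $\eta=4\eta_0$, we get

$$1\le\sum_j|\psi_j|e^{\eta_0|j|}\le(\kappa Q_\nu)^{1/4}M^{1/2}e^{2\eta_0V+4t\eta_0^2}\sqrt\kappa.$$

Raising to the fourth power proves (a).

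(b) Optimizing (3) gives $|\psi_j|\le Me^{-(|j|-V)^2/(2t)}$ for $|j|>V$. With $N=\lceil V+\sqrt{2t\ln(24Mt)}\rceil$,

$$\sum_{|j|>N}|\psi_j|\le M\sqrt{2\pi t}\,e^{-(N-V)^2/(2t)}\le\tfrac18.$$

Apply Proposition 1 with $\xi=1=\zeta_0$ and $Z=\{\zeta:\zeta^{4N}=-1\}$ to the truncation of $\psi$ at degree $N$. The resulting measure $\nu_1$ does not depend on $\psi$, and $\int|\psi|\,d\nu_1\ge\frac7{24}-\frac18=\frac16$. On $Z$ we have $\lambda/L\ge\sin^2\frac\pi{8N}\ge(4N)^{-2}$. Take $\nu$ to be the average of $\nu_1$ and the uniform measure on $Z_t$. ∎

### B. Formulation of a Method as an Expression

**Proposition 5.** *(Reduction of an arbitrary method)* Fix a method, integers $t\ge1$ and $b\ge k_0$, and an admissible $\nu$. There is a $t$-step expression whose polynomial $\psi$ satisfies

$$E_{2k_0}(t)\ge Q_\nu(\psi)/8,$$

and satisfies (3) with $M=6(1+\Lambda_{2b}(t))$ and $V=3+(2k_0+3)t/b$.

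*Proof.* Take $n=b$, and let $m$ be a large multiple of $2n$.

*The problem.* Let $\Sigma$ be the set of maps $\sigma:\{1,\dots,m\}\to\mathcal G$ that use all types equally often. The variable $x$ has one block $x_{\sigma,\zeta}\in\mathbb C^4$ for each $\sigma\in\Sigma$ and $\zeta\in\operatorname{supp}\nu$. Set $h=0$ and

$$g_i(x)=\sum_{\sigma,\zeta}\theta_\zeta^2\,q^\zeta_{\sigma(i)}(x_{\sigma,\zeta}/\theta_\zeta),\qquad\theta_\zeta=R\sqrt{\nu(\zeta)/|\Sigma|}>0.$$

The vector with blocks $\theta_\zeta w$ is a minimizer, and Assumption 1 holds by (2). Write $\nabla g_i(x)=\mathbf H_ix-\mathbf v$, noting that $\mathbf v$ is the same for all agents.

*Views.* Consider networks in which, at step $s$, each agent $j$ has one partner $\pi_s(j)$, with weights $1/2$. The *view* of agent $i$ is the map

$$\ell:\{0,1\}^t\to\{1,\dots,m\},\qquad\ell(e)=\pi_1^{e_1}\circ\cdots\circ\pi_t^{e_t}(i).$$

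The problem is fixed, so the view determines everything the agent knows, and hence its output.

By induction on $t$, every element of $\mathcal S_i^{(t)}$ is a finite sum of vectors

$$p_t(\mathbf H_{i_t})\cdots p_0(\mathbf H_{i_0})\mathbf v,\qquad i_t=i,\quad i_{s-1}=\pi_s^{e_s}(i_s),\tag{6}$$

with real polynomials $p_s$. Indeed, these sums form a subspace that contains $\mathbf v$ and is invariant under $\mathbf H_i$, hence under all local operations.

For each injective $\ell$, fix one such representation of the output. With $U_s=\sigma(i_s)$, block $(\sigma,\zeta)$ of the output equals $\theta_\zeta Y$, where

$$Y=\lambda\sum U_tD_t(U_t^{-1}U_{t-1})D_{t-1}\cdots(U_1^{-1}U_0)D_0w.\tag{7}$$

For given $\zeta$, the vector $Y$ depends only on $\ell$ and $\sigma\circ\ell$. The exponents and polynomials in the representation define an expression $P_\ell$. Let $P$ be the average of $P_\ell$ over all injective $\ell$.

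*Random networks.* Divide time into windows of $b$ steps, and call the last $k_0$ steps of each window *mixing steps*. The set $\mathcal T$ of mixing steps up to time $t$ has at most $k_0t/b$ elements. Fix any sequence $(a_s)$ in $\mathbb Z_n$.

Draw $\sigma\in\Sigma$ and an agent $i$ uniformly and independently. Given $\sigma$, draw the matchings independently as follows.

- At a mixing step, use a uniform perfect matching.
- At any other step $s$, use a uniform matching among those that pair each type $U$ with type $US_{a_s}$.

Do this for $\lceil t/b\rceil$ windows and then repeat periodically. Let $\Omega$ be the event that the mixing time is at most $2b$ and the view $\ell$ of $i$ is injective.

Reveal the $2^t-1$ edges of the view from step $t$ backwards. As $m\to\infty$, the probability that an agent repeats tends to zero, so $\Pr(\Omega)\to1$ by Proposition 3. Moreover, the law of $\sigma\circ\ell$ converges to the following *ideal law*. The root has a uniform type. The partner at step $s$ of an agent of type $U$ has a fresh uniform type if $s\in\mathcal T$, and type $US_{a_s}$ otherwise.

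The experiment is invariant under renaming agents, and renaming changes neither $\Omega$ nor $\sigma\circ\ell$. Conditional on these, $\ell$ is therefore a uniform injection. Extend the ideal law by taking $\ell$ to be an independent uniform injection.

The pattern $\sigma\circ\ell$ ranges over a finite set that does not depend on $m$. For large $m$, each pattern thus occurs together with $\Omega$ with at least a quarter of its ideal probability. Consequently,

$$\mathbb E_{\rm ideal}[\varphi]\le4\,\mathbb E[\varphi\,1_\Omega]\qquad\text{for every function }\varphi(\ell,\sigma\circ\ell)\ge0.\tag{8}$$

Choose $m$ so that (8) holds for all of the finitely many relevant sequences $(a_s)$, and also for the experiment with window length $k_0$. This choice does not depend on the method.

Under the ideal law, the factors $U_s^{-1}U_{s-1}$ in any one term of (7) are independent. Their means are $W_s^{e_s}$, where $W_s=\hat J$ for $s\in\mathcal T$ and $W_s=S_{a_s}$ otherwise. Since $w^\dagger U_t=w^\dagger$, the residual of $P$ is

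$$r(\zeta;W)=\mathbb E_{\rm ideal}[1-w^\dagger Y].\tag{9}$$

*Sensitivity.* Fix a network with mixing time at most $2b$, and delete the linear term of one block $(\sigma,\zeta)$ from every objective. The new problem satisfies Assumption 1, and the perturbation has norm $\theta_\zeta\lambda\le\theta_\zeta L$. By (6), all outputs for the new problem vanish in that block. Hence, in the original problem, the root mean square of that block over the agents is at most $\theta_\zeta\Lambda_{2b}(t)$.

It follows that $\mathbb E[\|Y\|^21_\Omega]\le\Lambda_{2b}(t)^2$. By (8) and (9), $|r(\zeta;W)|\le1+2\Lambda_{2b}(t)$ on $Z_t$. Proposition 1 extends this to $\mathbb T$ with a factor $3$, and Proposition 4 gives (3).

*Error.* In the experiment with window length $k_0$, every step is a mixing step, so the network is independent of $\sigma$. Sum (2) over the blocks, and average over the agents and the network. Using (8) and (9),

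$$E_{2k_0}(t)\ge\frac1{2L}\int\lambda\,\mathbb E\big[|1-w^\dagger Y|^21_\Omega\big]\,d\nu\ge\frac18Q_\nu(\psi).\qquad∎$$

### C. Convergence Rate Analysis

**Theorem 1.** *(Acceleration versus sensitivity)* Let $2k_0\le\tau\le B\le\infty$ and $t\ge\tau$. Every method satisfies the following.

(a) If $\mu>0$ and $\kappa\ge4$, then

$$E_\tau(t)\ge\frac{c\,\kappa^{-3}}{(1+\Lambda_B(t))^2}\exp\Big(-Ct\Big[\frac1{\tau\kappa}+\frac1{B\sqrt\kappa}\Big]\Big).$$

(b) If $\mu=0$, then

$$E_\tau(t)\ge c\,\Big[\frac{t^2}{B^2}+\frac t\tau\ln\big(2t(1+\Lambda_B(t))\big)\Big]^{-1}.$$

Both statements remain true if $E_\tau$ and $\Lambda_B$ are restricted to quadratic problems and to periodic networks whose steps are idle or average along a perfect matching.

*Proof.* We may assume $\Lambda_B(t)<\infty$. We may also assume $B<\infty$, since the remaining case follows by letting $B\to\infty$. Put

$$k=\lfloor\tau/(2k_0)\rfloor,\qquad b=\lfloor B/(2k)\rfloor\ge k_0,\qquad t_1=\lfloor t/k\rfloor\ge1.$$

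Insert $k-1$ idle steps, with $A=I$, before every step of a network. Mixing times $2k_0$ and $2b$ become at most $\tau$ and $B$. The output at time $t$ on the slowed network is the output of a $t_1$-step method on the original one.

Let $M=6(1+\Lambda_B(t))$ and $V=3+(2k_0+3)t_1/b$. Take $\nu$ from Lemma 1 for $M,t_1,V$, and apply Proposition 5 to the $t_1$-step method. Since $t_1\le Ct/\tau$ and $V\le3+Ct/B$, the two parts of Lemma 1 give (a) and (b). ∎

Theorem 1 concerns guarantees that are uniform in $m$ and $d$, as the standard ones are. Its instances are very large compared with $t$, and the perturbation that reveals the sensitivity is very small. An adaptive method may therefore converge despite being exponentially sensitive. Without adaptation, the instability becomes divergence on a fixed small instance, as we show next.

A method has *fixed coefficients* if all agents run the same prescribed sequence of instructions, starting from zero. An instruction forms a linear combination of stored vectors, applies one of the local operators above, or is a communication step. A communication step computes $\sum_ja_{ij}(t)v_j$ for finitely many stored vectors $v$. The coefficients may depend on time, $m,d,L,\mu,R$ and design parameters. The multi-step method of [1], with any schedule, is an example.

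**Theorem 2.** *(Fixed coefficients)* Let $1\le\tau\le B<\infty$. Suppose a method with fixed coefficients keeps $f(x_i^{(t)})$ bounded in $t$, for each quadratic problem and each symmetric network with mixing time at most $B$. Let $\varepsilon(t)$ be its worst-case normalized error when $A(t)=J$ at multiples of $\tau$ and $A(t)=I$ otherwise. Then

(a) $\varepsilon(t)\ge\exp\big(-Ct\big[\frac1{\tau\kappa}+\frac1{B\sqrt\kappa}\big]-o(t)\big)$, if $\mu>0$ and $\kappa\ge4$;

(b) $\liminf_{t\to\infty}t^2\varepsilon(t)\ge cB^2$, if $\mu=0$.

Only instances with $d=8$ and $m=O(\sqrt{B/\tau})$ are needed.

*Proof.* The method is homogeneous in the linear terms of a quadratic problem, so assume $R=1$. Put $b=\lfloor B/\tau\rfloor$ and $n=\max\{3,\lceil\sqrt b\rceil\}$. Use one agent of each type $U$, with objective $q_U^\zeta$. Let $M_a$ be the matching $U\leftrightarrow US_a$.

On families of vectors of the form $(Uv)_{U\in\mathcal G}$, the matrices $M_a$ and $J$ act on $v$ as $S_a$ and $\hat J$. Call the multiples of $\tau$ active steps, and let all other steps be idle. Suppose the active steps use convex combinations of $J$ and the $M_a$. By induction over the instructions, the output of agent $U$ at time $t$ is $\lambda UP_t(W)w$. Here $P_t$ is a $\lfloor t/\tau\rfloor$-step expression determined by the method, and $W$ lists the corresponding combinations of $\hat J$ and the $S_a$. Let $r_t$ be the residual of $P_t$.

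Fix $\zeta\in\mathbb T$ and $\epsilon\in(0,1)$. Let $\mathcal A$ be the convex hull of $J$ and the matrices $(1-\epsilon)M_a+\epsilon J$. Use $J$ at every $b$-th active step, and arbitrary elements of $\mathcal A$ at the other active steps. All these networks are symmetric and have mixing time at most $B$. By (2), $r_t$ is bounded in $t$ for each of them. (If $\lambda=0$, then $r_t=1$.)

The closed sets $\{\sup_t|r_t|\le K\}$, $K=1,2,\dots$, therefore cover the compact space $\mathcal A^{\mathbb N}$. By Baire's theorem, one of them contains a product $O_1\times\dots\times O_k\times\mathcal A\times\mathcal A\times\cdots$ with each $O_j$ nonempty and relatively open.

Each $M_a$ is a finite affine combination of points of $O_j$. It is also an affine combination of two points of $\mathcal A$, with coefficients $1/(1-\epsilon)$ and $-\epsilon/(1-\epsilon)$. Since $r_t$ is affine in each matrix,

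$$|r_t(\zeta;W)|\le K(\zeta,\epsilon)\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^t$$

for all $t$ and all choices of reflections at the free steps.

Apply Proposition 2 to these residuals divided by $(\frac{1+\epsilon}{1-\epsilon})^t$, and let $\epsilon\to0$. This gives a bound $M(t)=e^{o(t)}$ that is uniform in $\zeta$ and in the reflections. Proposition 4 then applies with $V=3+10t/B$. By (2), $\varepsilon(t)\ge Q_\nu(\psi)/2$ for every $\nu$, and Lemma 1 completes the proof. ∎

## IV. Matching Methods

### A. Two Proximal-Gradient Methods

Both methods below have fixed coefficients and, following [1], perform consensus before the proximal step. Put $\tilde g_i=g_i-\frac\mu2\|\cdot\|^2$ and $\tilde h=h+\frac\mu2\|\cdot\|^2$. Symbols without an agent subscript denote stacked vectors.

The first method combines dual averaging [21] with accelerated gradient tracking [5]. Starting from $\beta_0=0$, define positive $b_k$ and the other parameters by

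$$\gamma_k=1+\mu\beta_k,\qquad\beta_k=\beta_{k-1}+b_k,\qquad4Lb_k^2=\beta_k\gamma_{k-1},\qquad\theta_k=b_k/\beta_k.$$

Let $\Phi_k$ be the product of the next $5B$ weight matrices. With all vectors initially zero, iterate

$$\begin{aligned}
y^{(k)}&=(1-\theta_k)x^{(k-1)}+\theta_kz^{(k-1)},&p_i^{(k)}&=\nabla\tilde g_i(y_i^{(k)}),\\
s^{(k)}&=\Phi_k(s^{(k-1)}+p^{(k)}-p^{(k-1)}),&q^{(k)}&=\Phi_kq^{(k-1)}-b_ks^{(k)},\\
z_i^{(k)}&=\operatorname{prox}_h^{\beta_k/\gamma_k}\{q_i^{(k)}/\gamma_k\},&x^{(k)}&=(1-\theta_k)\Phi_kx^{(k-1)}+\theta_kz^{(k)}.
\end{aligned}\tag{10}$$

The second method, for $\mu>0$, is a dual ascent in the spirit of [22], [23]. Let $\theta=1/(\kappa+1)$, and let $\Phi_k$ now be the product of the next $\tau$ weight matrices. Starting from $y_i^{(0)}=-q_i^{(0)}=\nabla g_i(0)$, iterate

$$\begin{aligned}
x_i^{(k)}&=\operatorname{prox}_h^{1/\mu}\{q_i^{(k)}/\mu\},&r_i^{(k)}&=\nabla\tilde g_i(x_i^{(k)})-y_i^{(k)},\\
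y^{(k+1)}&=y^{(k)}+\theta r^{(k)},&q^{(k+1)}&=\Phi_k(q^{(k)}-\theta r^{(k)}).
\end{aligned}\tag{11}$$

Each method outputs its most recent $x$.

**Proposition 6.** *(Rates of the two methods)*

(a) If $N=\lfloor t/(5B)\rfloor\ge1$, method (10) has $E_B(t)\le16/N^2$. If $\mu>0$, it also has $E_B(t)\le4\big(1+\frac1{2\sqrt\kappa}\big)^{1-N}$.

(b) Method (11) converges on every network. It has $E_\tau(t)\le C\kappa^3e^{-ct/(\tau\kappa)}$ and $E_\infty(t)\le C\kappa^3(t+1)$.

The proof is in the Appendix.

**Theorem 3.** *(Optimal stable rates)* Let $2k_0\le\tau\le B\le\infty$.

(a) Let $\mu>0$ and $\kappa\ge4$. Over all methods with $\Lambda_B(t)\le e^{o(t)}$,

$$\sup\ \liminf_{t\to\infty}\frac{-\ln E_\tau(t)}t=\Theta\Big(\frac1{\tau\kappa}+\frac1{B\sqrt\kappa}\Big),$$

with absolute implied constants.

(b) Let $\mu=0$. Every method with polynomially bounded $\Lambda_B$ has

$$E_\tau(t)=\Omega\Big(\min\Big\{\frac{B^2}{t^2},\frac\tau{t\ln t}\Big\}\Big),$$

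with a constant depending on the polynomial. Some such method has $E_\tau(t)=O\big(\min\{B^2/t^2,\ \tau\ln t/t\}\big)$.

*Proof.* The lower bounds follow from Theorem 1.

For a method with fixed coefficients, $\tilde x^{(t)}-x^{(t)}$ is the output on the problem with the same Hessians and linear term $\delta$. If $\mu>0$, scale $\delta$ so that $2\|\delta\|/\mu=R$. That problem then satisfies Assumption 1, and its minimizer has norm at most $\|\delta\|/\mu$. Strong convexity gives

$$\Lambda_B(t)\le\kappa\big(1+2\sqrt{2\kappa E_B(t)}\big).\tag{12}$$

Part (a) follows by choosing the faster of (10) and (11).

For (b), first fix the horizon $t$. Add $\frac{\mu_1}2\|x\|^2$ to every $g_i$, where $0<\mu_1\le L$. The new minimizer has norm at most $R$, so Assumption 1 holds with parameters $2L,\mu_1,2R$. The error in $f$ exceeds the error in the new objective by at most $\mu_1R^2/2$.

Use either (10) with $\mu_1=L/t^2$, or (11) with $\mu_1=L\min\{1,C\tau\ln t/t\}$. Proposition 6 gives the two rates, and (12) gives polynomial sensitivity. Restarting from zero with doubled horizons, and reporting the last completed run, removes the need to know $t$. ∎

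### B. Beyond $O(1/t)$

Take $\mu=0$ and $B=\infty$, so that nothing is promised about the network. By Theorem 3, the rate $1/t$ obtained in [1] is the limit, up to logarithms, for methods of polynomial sensitivity. By Theorem 1, a rate $O(t^{-q})$ with $1<q\le2$ forces $\Lambda_\infty(t)\ge\exp(\Omega(t^{q-1}))$.

Theorem 2 settles what is possible with fixed coefficients if one asks only for eventual convergence. Such a method, if it converges on all networks, has $t^2\varepsilon(t)\to\infty$ even on the complete graph.

This cannot be strengthened. Restart (10) with doubled horizons, and let its parameter $B$ grow slowly. The parameter eventually exceeds the true mixing time. For any prescribed $\chi(t)\to\infty$, sufficiently slow growth gives the rate $O(\chi(t)/t^2)$ on every network.

## V. The Single-Step Method

For $h=0$ and a fixed weight matrix $A$, the single-step method tested in [1] is

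$$x_i^{(k)}=w_i^{(k-1)}-\alpha\nabla g_i(w_i^{(k-1)}),\qquad w^{(k)}=A\Big(x^{(k)}+\tfrac{k-1}{k+2}(x^{(k)}-x^{(k-1)})\Big),\tag{13}$$

which we start at zero. For this method, no amount of fast mixing compensates for asymmetry.

**Proposition 7.** *(Convergence condition)* Let the fixed matrix $A$ satisfy Assumption 2, and let $0<\alpha\le1/L$. The iterates of (13) converge on every convex quadratic problem with $L$-Lipschitz gradients and a minimizer if and only if $A$ is symmetric with all eigenvalues at least $-1/3$. The limit need not be optimal.

*Proof.* Write the stacked gradient as $\mathbf Hx-\mathbf v$. Put $D=I-\alpha\mathbf H$, $\mathbf A=A\otimes I$ and $T=D\mathbf A$. If $(I-T)x^\infty=\alpha\mathbf v$, then $x^{(k)}-x^\infty=-r_k(T)x^\infty$, where

$$r_0=1,\qquad r_1(z)=z,\qquad(k+2)r_{k+1}=z\big[(2k+1)r_k-(k-1)r_{k-1}\big].$$

As in [24], the Gegenbauer recurrence and Laplace's integral give

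$$r_k(z)=z^{(k+1)/2}\frac{C_{k-1}^{(3/2)}(\sqrt z)}{C_{k-1}^{(3/2)}(1)}=\frac{2z}\pi\int_0^\pi\big(z+\sqrt{z^2-z}\cos\varphi\big)^{k-1}\sin^2\varphi\,d\varphi.$$

By dominated convergence, the polynomials $r_k(z)/z$ converge pointwise on $[-1/3,1]$. For $z\notin[0,1]$, the standard asymptotics [25, Theorem 8.21.7] give

$$|r_k(z)|^{1/k}\to\varrho(z):=\max|z\pm\sqrt{z^2-z}|.$$

*Sufficiency.* If $T'y=y$, then $0\preceq D\preceq I$ and $\|\mathbf A\|=1$ force $Dy=y=\mathbf Ay$. So $y$ is a consensus vector in the kernel of every Hessian. It is orthogonal to $\mathbf v$ because $f$ has a minimizer. Hence $x^\infty$ exists.

Now $T^j=D^{1/2}\tilde T^{j-1}D^{1/2}\mathbf A$ for $j\ge1$, where $\tilde T=D^{1/2}\mathbf AD^{1/2}$ is symmetric with spectrum in $[-1/3,1]$. Therefore $r_k(T)$ converges.

*Necessity.* It suffices to find Hessians of norm below $L$ for which $T$ has an eigenvalue with $\varrho>1$. We can then add a small multiple of $I$ to each Hessian, and choose $\mathbf v$ so that $x^\infty$ is a corresponding eigenvector. If $A$ has a real eigenvalue below $-1/3$, zero Hessians will do.

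Suppose $A$ is not symmetric, and put $a=\alpha L/2$. The real matrix $K=A(I-(1-a)A)^{-1}$ is not symmetric either, because $I+(1-a)K=(I-(1-a)A)^{-1}$. Choose $y\in\mathbb C^m$ with $y'K\bar y\notin\mathbb R$.

Give agent $i$ the Hessian $\frac L2v_iv_i^\dagger$ on $\mathbb C^2$, where $v_i=(\epsilon y_i,1)'$. With $Y=\operatorname{diag}(y)$,

$$T=\begin{pmatrix}(I-a\epsilon^2YY^\dagger)A&-a\epsilon YA\\-a\epsilon Y^\dagger A&(1-a)A\end{pmatrix}.$$

At $\epsilon=0$ the eigenvalue $1$ is simple. A Schur complement shows that it moves to $z=1+\epsilon^2\vartheta+O(\epsilon^3)$, where

$$\vartheta=\tfrac1m\big(a^2y'K\bar y-a\|y\|^2\big)\notin\mathbb R.$$

Thus $\varrho(z)=1+\epsilon|\operatorname{Re}\sqrt\vartheta|+O(\epsilon^2)>1$ for small $\epsilon>0$. ∎

## VI. Conclusion and Future Work

We determined the cost of uncertainty about a time-varying network for stable first-order methods. Under strong convexity the optimal time scale is $\min\{\tau\kappa,B\sqrt\kappa\}$, up to absolute constants. Without strong convexity the corresponding rate is $\min\{\tau/t,B^2/t^2\}$, up to logarithms.

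Several questions remain. The logarithmic gap in Theorem 3(b) is open. We do not know how many agents Theorem 1 really needs, or whether a bound on message length can replace the span condition. Our results also leave open guarantees that depend on a global gradient bound, and problems with distinct nondifferentiable terms.

## Appendix

For a stacked vector $v$, let $\bar v$ be its average and let

$$|v|^2=\frac1m\sum_i\|v_i-\bar v\|^2=\frac1{2m^2}\sum_{i,j}\|v_i-v_j\|^2.$$

Put $\tilde g=\frac1m\sum_i\tilde g_i$. Assumption 1 gives $\frac1m\sum_i\|\nabla g_i(0)\|^2\le4L^2R^2$.

### Proof of Proposition 6(a)

*Parameters.* We have $\beta_1=1/(4L)$ and $\theta_1=1$, and $b_k$ is increasing. For $k\ge2$,

$$\frac{\theta_k^2}{1-\theta_k}=\frac{\mu+1/\beta_{k-1}}{4L}\le\frac54.$$

So $\theta_k$ is decreasing, and $\beta_k\le4\beta_{k-1}$ for $k\ge2$. The definition of $b_k$ also gives $\sqrt{\beta_k}-\sqrt{\beta_{k-1}}\ge1/(4\sqrt L)$ and, if $\mu>0$, $b_k\ge\beta_{k-1}/(2\sqrt\kappa)$. It therefore suffices to show that the average error after $N$ iterations is at most $R^2/\beta_N$.

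*Descent.* Define

$$\ell_k(x)=\frac1m\sum_i\big[\tilde g_i(y_i^{(k)})+\langle p_i^{(k)},x-y_i^{(k)}\rangle\big],\qquad\Delta_k=\tilde g-\ell_k.$$

Smoothness and convexity give

$$\frac1{2Lm}\sum_i\|\nabla\tilde g_i(x)-p_i^{(k)}\|^2\le\Delta_k(x)\le\frac L2\big(\|x-\bar y^{(k)}\|^2+|y^{(k)}|^2\big).\tag{14}$$

The function $\Psi_k=\frac12\|\cdot\|^2+\sum_{l\le k}b_l(\ell_l+\tilde h)$ is $\gamma_k$-strongly convex. Let $\hat z_k$ be its minimizer and $\Psi_k^{\min}$ its minimum.

Since $\bar s^{(k)}=\bar p^{(k)}$, we have $\bar q^{(k)}=-\sum_{l\le k}b_l\bar p^{(l)}$. Hence $q_i^{(k)}-\bar q^{(k)}\in\partial\Psi_k(z_i^{(k)})$. With $\epsilon_k=|q^{(k)}|^2/(2\gamma_k)$, it follows that

$$\frac{\gamma_k}2\|\bar z^{(k)}-\hat z_k\|^2\le\frac1m\sum_i\Psi_k(z_i^{(k)})-\Psi_k^{\min}\le\epsilon_k.$$

Use this at $k$ and $k-1$, together with the strong convexity of $\Psi_{k-1}$ and $\frac12\|a+b\|^2\ge\frac14\|a\|^2-\frac12\|b\|^2$. We obtain

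$$b_k\Big[\ell_k(\bar z^{(k)})+\frac1m\sum_i\tilde h(z_i^{(k)})\Big]\le\Psi_k^{\min}-\Psi_{k-1}^{\min}+\epsilon_k+\epsilon_{k-1}-\frac{\gamma_{k-1}}4\|\bar z^{(k)}-\bar z^{(k-1)}\|^2.\tag{15}$$

Let $F_k=\tilde g(\bar x^{(k)})+\frac1m\sum_i\tilde h(x_i^{(k)})$, with the convention $\beta_0F_0=0$. By convexity and double stochasticity, the left side of (15) is at least

$$\beta_k\big[F_k-\Delta_k(\bar x^{(k)})\big]-\beta_{k-1}\big[F_{k-1}-\Delta_k(\bar x^{(k-1)})\big].$$

Since $\bar x^{(k)}-\bar y^{(k)}=\theta_k(\bar z^{(k)}-\bar z^{(k-1)})$, the upper bound in (14) gives

$$2\beta_k\Delta_k(\bar x^{(k)})\le\frac{\gamma_{k-1}}4\|\bar z^{(k)}-\bar z^{(k-1)}\|^2+L\beta_k|y^{(k)}|^2.$$

Sum over $k\le N$ and use $\Psi_N^{\min}\le R^2/2+\beta_Nf(x^*)$. This yields

$$\beta_N(F_N-f(x^*))+\sum_k\big[\beta_k\Delta_k(\bar x^{(k)})+\beta_{k-1}\Delta_k(\bar x^{(k-1)})\big]\le\frac{R^2}2+2\sum_k\epsilon_k+L\sum_k\beta_k|y^{(k)}|^2.\tag{16}$$

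Put $d_k^2=\frac1m\sum_i\|p_i^{(k)}-p_i^{(k-1)}\|^2$ and $D^2=\sum_{k\le N}\beta_kd_k^2$. We have $d_1\le2LR$. For $k\ge2$, the lower bound in (14) gives $d_k^2\le4L(\Delta_k+\Delta_{k-1})(\bar x^{(k-1)})$. So the sum on the left of (16) is at least $D^2/(16L)-R^2/16$.

*Disagreement.* Let $Q_k=|q^{(k)}|/b_k$ and $Q_0=0$. From $\|\Phi_k-J\|\le1/32$ and the nonexpansiveness of the proximal operator,

$$|s^{(k)}|\le\tfrac1{32}(|s^{(k-1)}|+d_k),\qquad Q_k\le\tfrac1{32}Q_{k-1}+|s^{(k)}|,\qquad\theta_k|z^{(k)}|\le\frac{Q_k}{4L},$$

$$|x^{(k)}|\le\tfrac1{32}|x^{(k-1)}|+\frac{Q_k}{4L},\qquad|y^{(k)}|\le|x^{(k-1)}|+\frac{Q_{k-1}}{4L}.$$

For a scalar sequence with $a_0=0$, write $[a]=(\sum_{k\le N}\beta_ka_k^2)^{1/2}$. A delay of one index at most doubles this norm. The recursions therefore give

$$[\,|s|\,]\le\frac D{30},\qquad[Q]\le\frac D{28},\qquad[\,|x|\,]\le\frac D{100L},\qquad[\,|y|\,]\le\frac D{25L}.$$

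Also $2\sum_k\epsilon_k\le[Q]^2/(4L)$, and $\frac1m\sum_if(x_i^{(N)})\le F_N+\frac L2|x^{(N)}|^2$. Substituting in (16),

$$\beta_N\Big(\frac1m\sum_if(x_i^{(N)})-f(x^*)\Big)\le\frac{9R^2}{16}+\frac{D^2}L\Big(\frac1{3136}+\frac1{625}+\frac1{20000}-\frac1{16}\Big)\le R^2.\qquad∎$$

### Proof of Proposition 6(b)

The method preserves $\sum_i(y_i^{(k)}+q_i^{(k)})=0$, and $x_i^{(k)}=\nabla\tilde h^*(q_i^{(k)})$. Define

$$\delta_k=f(x^*)+\frac1m\sum_i\big[\tilde g_i^*(y_i^{(k)})+\tilde h^*(q_i^{(k)})\big],\qquad\varphi_{ik}(x)=\tilde g_i(x)+\tilde g_i^*(y_i^{(k)})-\langle x,y_i^{(k)}\rangle.$$

Both are nonnegative by the Fenchel–Young inequality. Put $G_k=\frac1m\sum_i\varphi_{ik}(x_i^{(k)})$. Each $\varphi_{ik}$ is $L$-smooth with gradient $r_i^{(k)}$ at $x_i^{(k)}$, so $\|r_i^{(k)}\|^2\le2L\varphi_{ik}(x_i^{(k)})$.

The function $\tilde g_i^*$ is $1/L$-strongly convex, and $\tilde h^*$ is $1/\mu$-smooth. Omitting indices on the vectors,

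$$\tilde g_i^*(y+\theta r)\le(1-\theta)\tilde g_i^*(y)+\theta\big[\langle x,y+r\rangle-\tilde g_i(x)\big]-\frac{\theta(1-\theta)}{2L}\|r\|^2,$$

$$\tilde h^*(q-\theta r)\le\tilde h^*(q)-\theta\langle x,r\rangle+\frac{\theta^2}{2\mu}\|r\|^2.$$

The quadratic terms cancel when these are added. Multiplication by $\Phi_k$ does not increase $\sum_i\tilde h^*(q_i)$. Hence, on every network,

$$\delta_{k+1}\le\delta_k-\theta G_k.\tag{17}$$

For any $x$,

$$f(x)-f(x^*)+\delta_k=\frac1m\sum_i\big[\varphi_{ik}(x)+\tilde h(x)+\tilde h^*(q_i^{(k)})-\langle x,q_i^{(k)}\rangle\big].$$

Take $x=x_j^{(k)}$. The first term in the bracket is at most $2\varphi_{ik}(x_i^{(k)})+L\|x_j^{(k)}-x_i^{(k)}\|^2$. The remaining terms sum to at most $\|q_i^{(k)}-q_j^{(k)}\|^2/(2\mu)$.

Write $e_k=\frac1m\sum_jf(x_j^{(k)})-f(x^*)$ and $w_k=L|q^{(k)}|^2/\mu^2$. Averaging over $j$ gives

$$e_k+\delta_k\le2G_k+3w_k.\tag{18}$$

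Initially $w_0\le4\kappa^2LR^2$. Since $x^*=\nabla\tilde h^*(-\nabla\tilde g(x^*))$ and $\|\nabla\tilde g(x^*)\|\le2LR$, the root mean square of the $x_i^{(0)}$ is at most $5\kappa R$. As $\varphi_{i0}(x)\le\frac L2\|x\|^2$, both $G_0$ and $\delta_0$ are at most $C\kappa^2LR^2$.

If the mixing time is at most $\tau$, then $|q^{(k+1)}|\le\frac12(|q^{(k)}|+\theta\sqrt{2LG_k})$, so $w_{k+1}\le w_k/2+G_k$. For $V_k=\delta_k+\theta w_k/2$, (17) and (18) give

$$V_k-V_{k+1}\ge\theta\Big(\frac{G_k}2+\frac{w_k}4\Big)\ge\frac\theta{13}(e_k+V_k).$$

Thus $e_k\le(13/\theta)(1-\theta/13)^kV_0$, which is the bound on $E_\tau$.

On an arbitrary network, (17) gives $\sum_kG_k\le\delta_0/\theta$, and we have $\sqrt{w_{k+1}}\le\sqrt{w_k}+\sqrt{2G_k}$. Therefore $w_k\le2w_0+4k\delta_0/\theta$, and (18) gives the bound on $E_\infty$.

Finally, $G_k\to0$ and $r^{(k)}\to0$. A finite mixing time then implies $|q^{(k)}|\to0$, and so $e_k\to0$ by (18). ∎
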